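# Fractional covering with upper bounds on the variables: A short primal proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Garg and Khandekar on the covering linear program $\min\{c^\top x \mid Ax\ge b,\ 0\le x\le u\}$ with non-negative data, $m$ variables and $n$ covering constraints. For positive costs, an exactly feasible $\exp(\omega)$-approximate solution can be found with $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$ calls to an oracle for the most-violated constraint, where $C$ is the ratio of the largest to the smallest positive $c_iu_i$. The proof has three short lemmas and uses no duality and no packing algorithm. Zero costs are allowed if the oracle is available for the instance left after fixing the zero-cost variables. The original proof also needs this proviso, and we show that no deterministic algorithm can do without it.

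## 1 Introduction

Lagrangian relaxation with multiplicative updates is a standard way to solve packing and covering linear programs (LPs) approximately; see Plotkin et al. [1], Young [2], Garg & Könemann [3], Fleischer [4], and the survey of Arora et al. [5]. Upper bounds on the variables of a covering LP create two difficulties. A nearly feasible solution can no longer be scaled up to a feasible one, and the dual LP acquires negative entries.

In this paper we avoid both by staying in the primal. We keep a feasible solution and a weight for each variable. We take a budget slightly below the cost of the solution, divide it in proportion to the weights, and truncate at the upper bounds. If the resulting point is feasible, it is a cheaper solution. If not, we use a violated constraint to raise the weights of the variables that are below their bounds. One estimate of the total weight shows that the second case cannot occur often while the budget is well above the optimum.

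### 1.1 Our contribution and previous work

The problem is

$$\min\{c^\top x \mid Ax\ge b,\ 0\le x\le u\},\tag{1}$$

where $c,u\in\mathbb R^m_+$, $b\in\mathbb R^n_+$ and $A\in\mathbb R_+^{n\times m}$. Let OPT denote its optimum and $A_j$ the $j$th row of $A$. The covering constraints are accessed through an oracle:

$$\text{given } x\in\mathbb R^m_+,\text{ it returns a constraint }(A_j,b_j)\text{ that minimizes } A_jx/b_j.\tag{2}$$

Rows with $b_j=0$ are ignored. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

**Theorem 1 (Garg & Khandekar [6]).** *Suppose that $c>0$. There is a deterministic algorithm that, given $\omega\in(0,1)$, proves (1) infeasible or returns a point that satisfies all its constraints exactly and costs at most $\exp(\omega)\cdot\mathrm{OPT}$. It calls the oracle (2)*

$$O\big(m\omega^{-2}\log m+\min\{n,\log\log C\}\big)\ \text{ times, where }\ C=\frac{\max_i c_iu_i}{\min_{i:\,c_iu_i>0}c_iu_i}.$$

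*The same holds if $c$ has zero entries, provided that (2) is available for the instance obtained by fixing those variables at their upper bounds.*

The proviso is not stated in [6], but the proof there also fixes the zero-cost variables and then calls the oracle of the reduced instance. Section 4 shows that the bound is false for deterministic algorithms without it. The proof of Theorem 1 itself is in Sections 2 and 3.

Theorem 1 improved the bound $O(m\omega^{-2}\log(mC))$ of Fleischer [7]. The only earlier proof of it that we know is that of [6], which recasts the dual of (1) as a packing problem and invokes a packing theorem proved elsewhere. The packing subproblem is the minimization of a ratio with negative terms. Its value $R(w)$ at weights $w$ is shown to be the largest fixed point of a concave function. A parameter $\alpha$ tracks $R(w)$ through a sequence of phases, and a primal solution is recovered from the phase before the best one.

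We keep two ingredients of [6], whose algorithm is described there as another view of that of [7]. One is to truncate the weights and update only the untruncated coordinates. The other is the initial search, which in substance computes $1/R(\mathbf 1)$. What we change is the scale of the query: it is set by the cost of the best solution found so far. Nothing then has to track $R(w)$, and the dual, the packing theorem, the fixed-point analysis and the recovery step all disappear.

The remaining tools are standard. The estimate of the total weight is the usual one for multiplicative updates [2, 3, 5], and updating only on mistakes while comparing with a fixed target is as in Littlestone's Winnow [8]. The step size is that of [3]. Deleting saturated variables from a constraint is familiar from the knapsack-cover inequalities of Carr et al. [9]. For packing over cones, Holzhauser & Krumke [10] also run the updates with only a separation oracle, using the phases of [4].

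## 2 The covering LP with upper bounds on the variables

We take $c>0$; fixing the zero-cost variables reduces the last sentence of Theorem 1 to this case. Since $A\ge0$, a row violated by $u$ proves that (1) is infeasible. One call checks this, and from now on $u$ is feasible. Another call checks whether $0$ is feasible, in which case we return it. So $\mathrm{OPT}>0$.

Discard the variables with $u_i=0$. Rescaling the others, and the objective, leaves the ratios in (2) unchanged. We may therefore assume

$$c=\mathbf 1,\qquad \min_i u_i=1,\qquad \max_i u_i=C.$$

We write $|x|=\sum_i x_i$ for the cost of $x\ge0$ and $\wedge$ for the coordinatewise minimum. Fix an optimum solution $y$, to be used only in the analysis.

### 2.1 Computing an initial solution

**Lemma 1.** *A feasible solution of cost at most $2m\cdot\mathrm{OPT}$ can be found with $O(\min\{n,\log\log C\})$ oracle calls.*

*Proof.* The point $x(t)=u\wedge t\mathbf 1$ is non-decreasing in $t\geq 0$, and $x(C)=u$ is feasible. Let $\tau$ be the least $t$ for which $x(t)$ is feasible. Since $x(\mathrm{OPT})\ge y$, we have $\tau\le\mathrm{OPT}$. As $|x(t)|\le mt$, it suffices to find some $t\in[\tau,2\tau]$. We alternate the calls of the following two searches until one finishes.

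*First search.* Start at $t=0$. While the oracle returns a row violated by $x(t)$, raise $t$ to the least value at which $x(t)$ satisfies that row. This is a piecewise linear equation in $t$ and needs no call. The value of $t$ never exceeds $\tau$, and no row is found violated twice. So we obtain $\tau$ within $n+1$ calls.

*Second search.* One call at $x(1)=\mathbf 1$ gives $\rho=\min_jA_j\mathbf 1/b_j$. If $\rho\ge1$, then $\tau=1/\rho$, because $x(t)=t\mathbf 1$ for $t\le1$. Otherwise $1<\tau\le C$. Binary search over $k\in\{1,\dots,\lceil\log_2C\rceil\}$ finds the least $k$ for which $x(2^k)$ is feasible, using $O(\log\log C)$ calls. Take $t=2^k$. ∎

## 3 The covering algorithm

Set

$$\epsilon=\omega/3,\qquad N=\big\lfloor m(1+1/\epsilon)^2\ln m\big\rfloor+1.$$

The algorithm is given in Figure 1. Each round takes one oracle call and $O(m)$ arithmetic operations.

```
(1)  z := the solution of Lemma 1;  w := (1,...,1)
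(2)  Repeat
(3)      B := |z|/(1+ε);  x := u ∧ (B·w/|w|)            {divide the budget, truncate}
(4)      If x is feasible then z := x                   {a hit}
(5)      Else let j be a row violated by x              {a miss}
(6)          a_i := A_ji if x_i < u_i, and 0 otherwise  {for every i}
(7)          a := a / max_i a_i
(8)          w_i := w_i·(1 + ε·a_i)                     {for every i}
(9)  Until N misses have occurred
(10) Output z
```

**Fig. 1.** The covering algorithm with a decreasing budget

The next lemma is the only place where the analysis has to deal with the upper bounds.

**Lemma 2.** *In every miss, $a\neq0$, and before step (8) we have $a^\top w/|w|<a^\top y/B$.*

*Proof.* Row $j$ is satisfied by $y$ and violated by $x$, so $\sum_iA_{ji}(y_i-x_i)>0$. The terms with $x_i=u_i$ are non-positive, because $y\le u$. Deleting them gives $a^\top(y-x)>0$. Hence $a\ne0$, and step (7) preserves the inequality. Finally, $x_i=Bw_i/|w|$ whenever $a_i>0$, so $a^\top x=B\,a^\top w/|w|$. ∎

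**Bounding the number of oracle calls.** Since $|x|\le B$, each hit divides $|z|$ by at least $1+\epsilon$. Initially $|z|\le2m\cdot\mathrm{OPT}$, and $z$ is always feasible. There are therefore at most $\log_{1+\epsilon}(2m)$ hits. Together with the $N$ misses and the calls of Section 2, this gives the bound in Theorem 1.

**Proving near-optimality of the solution.**

**Lemma 3.** *The output satisfies $|z|\le(1+\epsilon)^3\,\mathrm{OPT}$.*

*Proof.* Let $\beta$ be the last, and hence smallest, value of $B$. The last round is a miss, so the output has $|z|=(1+\epsilon)\beta$. Let $s$ be the sum of the $N$ vectors $a$ produced by step (7), and let $M=\max_is_i$. Each $a$ has an entry equal to 1, so $M\ge N/m>(1+1/\epsilon)^2\ln m$.

By Lemma 2, a miss multiplies $|w|$ by $1+\epsilon\,a^\top w/|w|\le\exp(\epsilon\,a^\top y/\beta)$. It multiplies $w_i$ by $1+\epsilon a_i\ge(1+\epsilon)^{a_i}$, since $0\le a_i\le1$. At the end, therefore,

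$$(1+\epsilon)^M\ \le\ |w|\ \le\ m\exp(\epsilon\,s^\top y/\beta)\ \le\ m\exp(\epsilon M\cdot\mathrm{OPT}/\beta).$$

Take logarithms, divide by $\epsilon M$, and use $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$:

$$\frac{\mathrm{OPT}}{\beta}\ \ge\ \frac1{1+\epsilon}-\frac{\ln m}{\epsilon M}\ \ge\ \frac1{1+\epsilon}-\frac{\epsilon}{(1+\epsilon)^2}\ =\ \frac1{(1+\epsilon)^2}.\qquad∎$$

Since $(1+\epsilon)^3\le\exp(\omega)$, Theorem 1 follows.

*Remark.* The algorithm of [6] also returns a near-optimum solution of the dual LP, $\max\{b^\top p-u^\top q\mid A^\top p-q\le\mathbf 1,\ p,q\ge0\}$. Ours can do the same. Start from $p=0$ and $q=0$. In each miss, let $g$ be the divisor in step (7). Add $1/g$ to $p_j$, and add $A_{ji}/g$ to $q_i$ for each $i$ with $x_i=u_i$. This increases $A^\top p-q$ by $a$, and it increases $b^\top p-u^\top q$ by some $r>a^\top x$. Thus $(p,q)/M$ is dual feasible. The proof of Lemma 3, with $r$ in place of $a^\top y$, shows that its value is at least $|z|/(1+\epsilon)^3$.

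## 4 Variables of zero cost

This section explains the proviso in Theorem 1 and is not used in its proof.

Fixing the zero-cost variables at their upper bounds subtracts their contribution from $b$; rows that become satisfied are deleted. The original oracle, called with the fixed values put back, still finds a violated row of the reduced instance whenever there is one. That row need not be the most violated. The only step above that needs more is the computation of $\rho$ in the second search. So with the original oracle alone, the first search gives the bound $O(m\omega^{-2}\log m+n)$ for all $c\ge0$.

Section 2 of [6] asserts that the original oracle yields the reduced one. The following resisting-oracle argument shows that this cannot be done with a bounded number of calls.

**Proposition 1.** *Let $K\ge1$ be an integer, let $\delta=\exp(-2^{K+1})$, and let $0\le\gamma\le\delta$. No deterministic algorithm that makes at most $K$ calls to (2) finds a feasible $\exp(1)$-approximation on all feasible instances with $m=2$, $n=K+3$, $u=(1,1)$ and $c=(\gamma,1)$.*

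*Proof.* The first row is $x_1\ge1$. Every other row has the form

$$L(\theta,\eta):\quad x_1+\eta\,(x_2-\theta x_1)\ \ge\ 1,\qquad \theta,\eta\in(0,1],$$

and so has non-negative coefficients. The first row forces $x_1=1$, and then $L(\theta,\eta)$ says $x_2\ge\theta$.

An adversary keeps a list of rows, initially the first row and $L(\delta,1)$. It also keeps numbers $\ell<h$, initially $\delta$ and $1$, where $\ell$ is the largest $\theta$ in the list. It maintains that each past query $x$ either

- (i) has $x_2\ge hx_1$ and was answered with the first row, or
- (ii) was answered with a row whose left side at $x$ is less than $x_1$.

Given this, for any $\theta\le h$ and all small enough $\eta$, adding $L(\theta,\eta)$ keeps all past answers valid. Indeed, its left side is at least $x_1$ in case (i), and tends to $x_1$ as $\eta\to0$ in case (ii).

On a new query $x$, put $\theta=\sqrt{\ell h}$. If $x_2\ge\theta x_1$, the first row is a minimizer; return it and set $h:=\theta$. Otherwise add $L(\theta,\eta)$ with $\eta$ small enough, set $\ell:=\theta$, and return a minimizer from the list. These answers are of types (i) and (ii) respectively.

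Each call halves $\ln(h/\ell)$, so at the end $h/\ell\ge\exp(2)$. The answers are consistent with the final list, and also with that list extended by some $L(h,\eta)$. Pad both lists to $K+3$ rows with copies of the first row. To be feasible for the second instance, the output must cost at least $h$. The first instance has optimum $\gamma+\ell\le2\ell$, and $h/(2\ell)>\exp(1)$. ∎

For $\gamma=0$ we have $C=1$. Without the proviso, Theorem 1 would promise a number of calls independent of $K$ for fixed $\omega$, which is impossible. For $\gamma=\delta$ the costs are positive and both $n$ and $\log\log C$ are $\Theta(K)$. So for deterministic algorithms the additive term in Theorem 1 cannot be replaced by $o(\min\{n,\log\log C\})$.

## 5 Conclusion

Tying the budget to the best solution found so far reduces the theorem of Garg and Khandekar to a one-dimensional search and one estimate of the total weight. Feasibility is exact because the algorithm keeps only feasible points, and the upper bounds cost only the deletion of non-positive terms in Lemma 2. We make no claim that the term $m\omega^{-2}\log m$ is optimal.

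## References

1. Plotkin, S., Shmoys, D., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. **20** (1995) 257–301
2. Young, N.: Randomized rounding without solving the linear program. In: Proceedings, ACM-SIAM Symposium on Discrete Algorithms (1995) 170–178
3. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In: Proceedings, IEEE Symposium on Foundations of Computer Science (1998) 300–309
4. Fleischer, L.: Approximating fractional multicommodity flow independent of the number of commodities. SIAM J. Discrete Math. **13** (2000) 505–520
5. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing **8** (2012) 121–164
6. Garg, N., Khandekar, R.: Fractional covering with upper bounds on the variables: Solving LPs with negative entries. In: Proceedings, European Symposium on Algorithms (2004)
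7. Fleischer, L.: A fast approximation scheme for fractional covering problems with variable upper bounds. In: Proceedings, ACM-SIAM Symposium on Discrete Algorithms (2004) 994–1003
8. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2** (1988) 285–318
9. Carr, R., Fleischer, L., Leung, V., Phillips, C.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings, ACM-SIAM Symposium on Discrete Algorithms (2000) 106–115
10. Holzhauser, M., Krumke, S.: A generalized approximation framework for fractional network flow and packing problems. arXiv:1612.05474 (2016)
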